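# Online Protocol Selection on a Shared Path with Strict Priorities and Time-Varying Capacities Has Competitive Ratio Θ(min{L, log log P})

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the protocol selection model of Zhang et al., a flow completes when the last link of its path has transmitted it, and link capacities may vary arbitrarily. We determine how closely an online algorithm can approach the offline optimum when all flows share one path of $L$ links, flow sizes lie in $[1,P]$, and the protocols provide strict priority. The optimal competitive ratio for total flow time is $\Theta(\min\{L,\log\log P\})$, and it tends to exactly $L$ as $P\to\infty$. The lower bound holds for randomized, centrally coordinated algorithms, and for adversarial capacities confined to an arbitrarily narrow band. The upper bound is deterministic and needs no communication between links. Serving the shortest remaining flow on each link, by contrast, has ratio exactly $L$ for every $P>1$. The lower bound persists for large finite protocol weight ratios. There it forces linear regret on two links, even when all weights are known.

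**Index Terms**—Network protocol selection, flow time, competitive analysis, lower bounds, fork-join scheduling

## 1 Introduction

Flows that share a link receive different rates depending on the protocols they use, so assigning protocols is a way of scheduling. Zhang et al. [1] build an online learning algorithm on this observation. Each link learns which protocols are strongest and weakest. It gives the strongest to the flow with the least data left on that link, and the weakest to all others. For flows with a common path, they state a regret bound that is logarithmic in the horizon and allows adversarial capacities. They leave lower bounds open.

In this work, we study an obstacle that remains after learning is complete. A flow is alive as long as *some* link has not finished it. The number of alive flows is therefore the size of a union of $L$ sets, and links that fall behind should fall behind on the *same* flows. An offline schedule arranges this with hindsight. We determine how well it can be done online.

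### 1.1 Use Cases: One Flow, Many Links

The objective in [1] charges each flow its largest transmission delay over the links of its path. The same objective describes a file sent to $L$ receivers over separate wireless channels, or a write that must reach $L$ replicas. In each case all resources see the same requests, while background load changes their speeds. If the speeds are identical, running Shortest Remaining Processing Time (SRPT) everywhere is optimal. Our results show that arbitrarily small adversarial differences change the problem.

### 1.2 Our Contributions

Consider a common path of $L$ links with strict priority. Let $\rho(L,P,\theta)$ be the best competitive ratio of a randomized online algorithm when sizes lie in $[1,P]$ and the largest capacity is at most $1+\theta$ times the smallest. Logarithms are to base 2.

**Theorem 1.1.** *For all $L\ge1$, $P\ge4$ and $\theta>0$,*

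$$\tfrac18\min\{L,\log\log P\}\ \le\ \rho(L,P,\theta)\ \le\ \min\{L,\ 23\log\log P+50\}.$$

*Moreover, if $\delta\in(0,1)$ and $\log\log P\ge 2L\log\lceil3/\delta\rceil$, then $\rho(L,P,\theta)\ge(1-\delta)L$.*

First, we analyze the rule of [1]. With known weights and strict priority it is per-link SRPT. Its ratio is exactly $L$, even when flow sizes are almost equal (Proposition 3.1).

Second, we give an algorithm whose ratio is $O(\log\log P)$ for any number of links (Theorem 4.1). Each link deliberately holds back pieces of a few recent flows. These flows are determined by the arrival sequence, so the links agree on them without communicating.

Third, we prove the matching lower bound (Theorem 5.1). It applies to a controller that observes every link and sets every rate. Coordination and randomization thus gain at most a constant factor, and gain nothing when sizes are unrestricted.

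Finally, we carry the lower bound over to the slotted model of [1] with two protocols and a large finite weight ratio. Every algorithm then has linear regret on instances that satisfy the stated hypotheses of [1, Theorem 4.1] (Corollary 5.6). That theorem therefore needs a further assumption.

## 2 Problem Formulation

**Flows and links.** Time is continuous, except in Section 5.4. Link $l\in\{1,\dots,L\}$ has a piecewise constant capacity $B_l(t)\in[B_{\min},B_{\max}]$, where $B_{\min}>0$. Flow $i$ arrives at time $t_i$ and reveals its size $\pi_i\in[1,P]$. Simultaneous arrivals are presented in the same order on all links.

Every link must transmit $\pi_i$ units of flow $i$ after $t_i$. A *schedule* assigns nonnegative rates to the flows, with sum at most $B_l(t)$ on link $l$. As in [1], progress on one link does not constrain progress on another.

**Objective.** Let $\tau_i$ be the time at which the last link finishes flow $i$. The flow is *alive* during $[t_i,\tau_i)$. With $N(t)$ denoting the number of alive flows, the total flow time is

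$$F=\sum_i(\tau_i-t_i)=\int_0^\infty N(t)\,dt. \tag{1}$$

**Protocols.** We use the rate model of [1] with full utilization: a link divides its capacity among its unfinished flows in proportion to their protocol weights. Two protocols suffice for us. Their weights are known, deterministic, the same on all links, and in ratio $\kappa$. *Strict priority* is the case $\kappa=\infty$, in which a link can give all of its capacity to one chosen flow. We assume it unless a finite $\kappa$ is specified.

**Online algorithms.** An online algorithm sets the rates at time $t$ using the arrivals and capacities up to time $t$. It is *distributed* if each link uses only the arrivals and its own history. It is $c$-*competitive* if $\mathbb E[F]\le c\cdot\mathrm{OPT}$ on every instance fixed in advance, where OPT is the offline optimum. Its *regret* is $\mathbb E[F]-\mathrm{OPT}$.

Our upper bounds hold against arbitrary offline schedules. Our lower bounds let the online algorithm choose arbitrary rates.

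**Fillers and grants.** Both of our constructions use the following devices. A *filler* flow of size 1 arrives at every integer time, and links have capacity 1 by default. All other flows are *main* flows.

To *grant* $x$ to a set of links is to raise their capacity to $1+x/\lceil x/\theta\rceil$ for $\lceil x/\theta\rceil$ time units. Each of these links gains $x$ units beyond what the fillers need. Grants are made consecutively, so they start and end at integer times. A *hold* is a period with fillers but no grants or main arrivals. The fillers stop when the hold ends.

## 3 Online Protocol Selection

### 3.1 Serving the Shortest Remaining Flow

We use one classical fact: on a single preemptive server, SRPT minimizes the number of unfinished jobs at every time [2]. This extends to a time-varying capacity by measuring time in cumulative capacity.

**Proposition 3.1.** *For all $P>1$ and $\theta>0$, the competitive ratio of per-link SRPT is exactly $L$.*

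*Proof.* Let $N^*(t)$ count the alive flows of an optimal schedule. Under SRPT each link has at most $N^*(t)$ unfinished flows. Hence $N(t)\le LN^*(t)$.

For the lower bound, fix an integer $q\ge1$ and $\gamma>0$ with $P-qL\gamma>1$. Put $p_j=P-j\gamma$. In phase $j=1,\dots,L$, a batch of $q$ flows of size $p_j$ arrives, and $qp_j$ is granted to all links except link $j$. Afterwards each link $l<L$ is granted $q(p_l-p_L)$. A hold of length $H$ follows.

On link $l$, the fillers and the batches other than batch $l$ use exactly the capacity of their phases. Those that arrive after batch $l$ are smaller than $p_l$, so SRPT leaves batch $l$ untouched through phase $L$. The last grant leaves each flow of that batch with at least $p_l-q(p_l-p_L)>1$ units. Fillers therefore keep their priority, and all $qL$ main flows are alive throughout the hold.

Offline, each link $l<L$ spends its phase-$L$ grant and its last grant on batch $l$. Only batch $L$ and one filler are then alive during the hold. Letting $H\to\infty$ gives a ratio of at least $qL/(q+1)$. Now let $q\to\infty$. ∎

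### 3.2 Protocol Selection with Shared Reserves

**Algorithm intuition.** Suppose every link postpones a piece of the same recent flow in order to work on older, larger flows. If a link ends up short by less than the size of that piece, its shortfall falls on the agreed flow. The size of the eventual shortfall is unknown, and keeping one piece for each of the $\log P$ scales would be too expensive. We therefore arrange the pieces in a binary tree over the scales.

**Classes and containers.** The *class* of flow $i$ is $\lfloor\log\pi_i\rfloor$. For $P\ge2$, put

$$h=\lceil\log(1+\lfloor\log P\rfloor)\rceil\le\log\log P+1.$$

All classes lie in $\{0,\dots,2^h-1\}$. A *node* of height $r\in\{0,\dots,h\}$ is a subset $v=\{a,\dots,a+2^r-1\}$ of this range with $2^r\mid a$. The nodes form a complete binary tree. Define $R_v=2^{a-r-2}$. For each class $k$,

$$\sum_{v\ni k}R_v\le\sum_{r=0}^h2^{k-r-2}<2^{k-1}. \tag{2}$$

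Each link divides its unsent data among *containers*: a first-in-first-out queue $Q_k$ for every class, and a reserve $Z_v$ for every node. The *level* of $Q_k$ is $k$, and the level of $Z_v$ is $\max v$. Containers are ordered by increasing level. Within a level, the queue comes first, followed by the reserves in order of increasing height.

> **Algorithm 1: Shared Reserves** (run separately on each link)
>
> **When** a flow $i$ of class $k$ arrives:
>
> 1. Remove the contents of all reserves $Z_v$ with $k\in v$.
> 2. Form a *bundle* from these contents and $\pi_i-\sum_{v\ni k}R_v$ units of flow $i$. Append it to $Q_k$.
> 3. Put $R_v$ units of flow $i$ into $Z_v$ for every $v\ni k$.
>
> **At all times**, transmit from the first nonempty container, giving strict priority to the flow that owns the data at its head.

The order within a bundle is arbitrary. Containers record only amounts, so the bytes of each flow can still be sent in order.

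## 4 Performance Guarantees

**Theorem 4.1.** *With strict priority and $P\ge2$, Algorithm 1 is $(23h+27)$-competitive for any number of links and any capacities. In fact, $N(t)\le(23h+27)N^*(t)$ at all times, where $N^*(t)$ counts the alive flows of an arbitrary schedule.*

Fix such a comparison schedule. Let $V_k(t)$ be the total original size of its alive flows of class at most $k$. Let $W_{lk}(t)$ be the total content of the containers of level at most $k$ on link $l$.

**Lemma 4.2.** *$W_{lk}(t)\le V_k(t)$ for all $l$, $k$ and $t$.*

*Proof.* An arrival of class above $k$ changes only containers of level above $k$. An arrival $i$ of class at most $k$ adds $\pi_i$ to the link. The only containers of level above $k$ that it changes are reserves, which it refills, so their content does not decrease. Hence it increases $W_{lk}$ by at most $\pi_i$.

Suppose $W_{lk}(t)>0$, and let $u$ be the start of the current period during which $W_{lk}$ is positive. Throughout $[u,t]$ the link serves only containers of level at most $k$. If $A$ is the total size of the arrivals of class at most $k$ in $[u,t]$, then

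$$W_{lk}(t)\le A-\int_u^tB_l(x)\,dx.$$

Every schedule has at least this much data of those flows unsent on link $l$. The right side is therefore at most $V_k(t)$. ∎

The containers *inside* a node $v$ are the queues $Q_k$ with $k\in v$ and the reserves $Z_{v'}$ with $v'\subsetneq v$. They all precede $Z_v$. Call $v$ *loaded* at time $t$ if $V_{\max v}(t)\ge R_v$. This property does not depend on the link.

**Lemma 4.3.** *If a container inside $v$ is nonempty on some link, then $v$ is loaded.*

*Proof.* Each link maintains the following invariant: if a container inside $v$ is nonempty, then $Z_v$ holds $R_v$ units. Indeed, an arrival with class in $v$ fills $Z_v$. Any other arrival changes neither $Z_v$ nor the containers inside $v$. Transmission from $Z_v$ occurs only when all containers inside $v$ are empty.

The invariant and Lemma 4.2 give $R_v\le W_{l,\max v}(t)\le V_{\max v}(t)$. ∎

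**Lemma 4.4.** *At most $5N^*(t)$ nodes of each height are loaded at time $t$.*

*Proof.* Fix a height $r$. Let each alive flow $i$ of the comparison schedule, of class $c$, pay $\min\{1,\pi_i/R_v\}$ to every node $v$ of height $r$ with $\max v\ge c$. Every loaded node receives at least 1.

Flow $i$ pays at most 1 to the node containing $c$, and at most 1 to the next node. For $j\ge2$, the $j$-th node after the one containing $c$ starts at some $a\ge c+1+(j-1)2^r$. For this node,

$$\pi_i/R_v<2^{r+2-(j-1)2^r}\le2^{3-j}.$$

Thus flow $i$ pays at most $2+\sum_{j\ge2}\min\{1,2^{3-j}\}=5$ in total. ∎

*Proof of Theorem 4.1.* Fix $t$ and write $N^*=N^*(t)$. If $N^*=0$, all containers are empty by Lemma 4.2. Assume $N^*\ge1$.

On every link, $Z_v$ holds data only of the most recent flow with class in $v$. By Lemma 4.3, it can be nonempty only if $v$ is the root or has a loaded parent. The reserves of all links together therefore involve at most $1+10hN^*$ flows.

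Next consider $Q_k$. It is empty on every link unless the leaf $\{k\}$ is loaded. By (2), each of its bundles has initial size above $2^{k-1}$. Its unfinished bundles are the most recent ones, and all but the oldest are untouched. By Lemma 4.2, on every link they were created by the last $1+\lfloor V_k(t)/2^{k-1}\rfloor$ arrivals of class $k$.

A flow of class $c$ contributes at most $\sum_{k\ge c}2^{c+1}/2^{k-1}=8$ to $\sum_kV_k(t)/2^{k-1}$. So the number of arrivals whose bundle is unfinished on some link is at most $5N^*+8N^*$.

The bundle created by flow $i$ involves only $i$ and, for each of the $h+1$ nodes containing its class, the previous flow with class in that node. This list of at most $h+2$ flows is the same on all links. Hence

$$N(t)\le1+10hN^*+13(h+2)N^*\le(23h+27)N^*.$$

Integrating and using (1) completes the proof. ∎

**Implications.** Proposition 3.1 and Theorem 4.1 give the upper bound in Theorem 1.1, using deterministic distributed algorithms. For fixed $P>1$, Algorithm 1 has a constant ratio, whereas the ratio of per-link SRPT grows linearly with $L$.

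## 5 Lower Bounds

**Theorem 5.1.** *Let $\theta>0$, and let $d,b,g,q$ be positive integers with $d\le L-1$ and $g<b$. Put*

$$K=b^d,\qquad \mu=1+d\cdot\frac{g}{g+1}\Big(1-\frac gb\Big).$$

*Suppose $P\ge2^{4qK}$ and $c<q\mu/(q+1)$. There is a finite $\kappa_0$ such that, for every $\kappa\in[\kappa_0,\infty]$, no randomized online algorithm is $c$-competitive on instances with $B_{\max}/B_{\min}\le1+\theta$.*

**Proof intuition.** Each main flow stalls one link by delaying the capacity needed to send it. As smaller flows arrive, a stalled link may hedge by leaving parts of them unsent. If it hedges often, the adversary keeps it stalled and the hedges stay alive. If it rarely hedges, the adversary returns almost all of the delayed capacity, and different links are left with different old flows. A random tournament chooses which links remain stalled, so that $d+1$ links suffice for $b^d$ flows.

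### 5.1 The Construction

By decreasing $\theta$, assume that $1/\theta$ is an integer. An *episode* consists of $q$ independent random *rounds*, a hold of integer length $H$, and a final period without arrivals.

**Sizes.** Split the decreasing sequence $6(qK+1)\,4^{qK-1-u}$, for $u=0,\dots,qK-1$, into $q$ consecutive parts of length $K$, one for each round. All terms are at most $2^{4qK}$. Within a round, we number the main flows $0,\dots,K-1$ and write $\pi_0,\dots,\pi_{K-1}$ for their sizes. For every main flow $s$,

$$qK+1\le\pi_s/6,\qquad \sum_{j\text{ after }s}\pi_j<\pi_s/3, \tag{3}$$

where the sum includes the main flows of later rounds.

**Groups and leaders.** Write $s\in\{0,\dots,K-1\}$ in base $b$, with digits $s_{d-1},\dots,s_0$. For $0\le r<d$, consider the indices $j$ that agree with $s$ in all digits above position $r$. Let $G_r(s)$ consist of those with $j_r<s_r$, and $D_r(s)$ of those with $j_r=s_r$. These are intervals of lengths $s_rb^r$ and $b^r$, and $G_r(s)$ immediately precedes $D_r(s)$.

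The nonempty sets $G_r(s)$ are the *groups of* $s$. There are at most $d$ of them, and they partition $\{0,\dots,s-1\}$. Passing from $s$ to $s+1$ merges $\{s\}$ with zero or more groups and leaves the others unchanged.

Give the $K$ indices distinct labels by a uniformly random permutation. The *leader* of a set is its element with the largest label. Let $A(s)$ be the set of leaders of the groups of $s$. Then $|A(s)|\le d$ and $A(s+1)\subseteq A(s)\cup\{s\}$.

**Steps.** All links are declared *free* at the start of a round. Step $s=0,1,\dots$ has two parts.

1. For each flow $a\notin A(s)$ that currently stalls a link, in increasing order of $a$, grant $\pi_a$ to that link and free it.
2. Flow $s$ arrives and *stalls* the lowest-numbered free link, denoted $\ell(s)$. Grant $\pi_s$ to all other links.

After part 1 exactly the flows in $A(s)$ stall links. Since $d\le L-1$, a free link exists.

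**Endings.** The ending of the round is drawn independently of the labels.

- *Cut ending*, with probability $g/(g+1)$. Choose $s$ uniformly and stop after step $s$. For each $a\in A(s)$, grant $\pi_a-\pi_s$ to $\ell(a)$. The *survivor* of the round is $s$.
- *Full ending*, with probability $1/(g+1)$. Carry out all $K$ steps. Let $w$ be the leader of $\{0,\dots,K-1\}$, which still stalls its link. For every other flow $a$ that still stalls a link, grant $\pi_a$ to $\ell(a)$. The survivor is $w$.

We say that a grant of $\pi_j$, or of $\pi_j-\pi_s$, is made *on account of* flow $j$. Each flow $j$ accounts for at most two grants, and each link receives at most $\pi_j$ on its account.

**Horizon and capacities.** Let $T_0$ be $2/\theta$ times the sum of all $qK$ sizes. The rounds end by time $T_0$, which does not depend on $H$. The episode ends at $T_1=2T_0+H$.

Call the capacities described so far *nominal*. The actual capacities are $1+\zeta$ times the nominal ones, where $\zeta=1/(2T_1)$. This preserves their ratio and adds at most one unit per link over the episode. The margin lets the offline schedule use finite weights.

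### 5.2 The Offline Cost

**Lemma 5.2.** *If $\kappa\ge\kappa_0:=(T_1+qK)/\zeta$, every episode has an offline protocol assignment that finishes all flows by $T_1$ and costs at most $(q+1)H+2T_0(qK+1)$.*

*Proof.* First use nominal capacities and strict priority. In each unit interval, a link sends the new filler first. It spends any granted capacity on the flow on whose account the grant is made.

There is one exception. In a round cut at $s$, each link $\ell(a)$ with $a\in A(s)$ spends the grant of $\pi_s$ on flow $a$. Together with the ending grant of $\pi_a-\pi_s$, this finishes $a$.

Only the survivor remains from each round. So at most $q+1$ flows are alive during the hold. After the hold, the survivors are sent one at a time, which takes at most $T_0$. Outside the hold, at most $qK+1$ flows are alive, for at most $2T_0$ time. This gives the stated cost.

Now use the actual capacities. Give weight $\kappa$ to the flow that the nominal schedule is serving and weight 1 to all others. An episode has at most $T_1+qK$ flows. Until it finishes on the link, the chosen flow thus receives a share of at least

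$$\frac{\kappa}{\kappa+T_1+qK}\ge\frac1{1+\zeta}.$$

Its rate is at least the nominal capacity, so no flow finishes later than before. ∎

### 5.3 The Online Cost

Fix a deterministic online algorithm with arbitrary control of the rates. Call a time in the hold *quiet* if at most $qK$ fillers are alive.

**Lemma 5.3.** *Let $t$ be quiet, and let $u\le t$ be the start or end of a grant. If the grants to link $l$ after $u$ total $\Gamma$, then $l$ sends at most $\Gamma+qK+1$ units of main flows during $[u,t]$.*

*Proof.* The capacity available in $[u,t]$ is at most $(t-u)+\Gamma+1$. At least $t-u$ fillers arrive in this interval, and all but $qK$ of them are complete at $t$. ∎

Fix a round and condition on all earlier rounds. A *pair* is any $(G,D)=(G_r(s),D_r(s))$ with $s_r\ge g$. Counting each distinct pair once, we have

$$|G|\ge g|D|,\qquad \sum_{(G,D)}|D|=dK(1-g/b). \tag{4}$$

Let $a$ be the leader of $G$. It stalls $\ell(a)$ throughout the steps in $D$. Consider the run in which all $K$ steps are carried out. Call the pair *hedged* if, at the end of some step $s\in D$, link $\ell(a)$ has at least $\pi_s/2$ unsent units from the flows of $D$ that have arrived.

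This event depends only on the labels. Since the algorithm is online, a run cut at $s$ agrees with the full run through the end of step $s$.

Define the *score* of the round by

$$X=\begin{cases}1+\#\{\text{unhedged pairs with }s\in D\}&\text{if the round is cut at }s,\\ 1+\#\{\text{hedged pairs with }w\in G\}&\text{if the ending is full.}\end{cases}$$

**Lemma 5.4.** *We have $X\le K$, and at least $X$ main flows of the round are alive at every quiet time.*

*Proof.* Let $t$ be quiet. For each ending we exhibit $X$ disjoint nonempty subsets of $\{0,\dots,K-1\}$, each containing a flow alive at $t$. The subsets do not depend on $t$, and their disjointness alone gives $X\le K$.

*Cut ending at $s$.* After flow $s$ arrives, link $\ell(s)$ receives grants only in later rounds. By (3) and Lemma 5.3, it sends less than $\pi_s/3+\pi_s/6$ units of main flows from then until $t$. So $s$ is alive.

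Let $(G,D)$ be unhedged with $s\in D$, and let $a\in A(s)$ be the leader of $G$. After $a$ arrives, the grants to $\ell(a)$ total less than

$$\sum_{j=a+1}^{s}\pi_j+(\pi_a-\pi_s)+\frac{\pi_s}3=\sum_{j=a}^s\pi_j-\frac{2\pi_s}{3}.$$

By Lemma 5.3 and (3), more than $\pi_s/2$ units of flows $a,\dots,s$ are unsent on that link at $t$. The flows in $D$ account for less than $\pi_s/2$, because the pair is unhedged and no flow of the round arrives after $s$. The remaining flows among $a,\dots,s$ lie in $G$. Hence $G$ contains an alive flow.

These sets $G$ are distinct groups of $s$. They are disjoint from each other and from $\{s\}$.

*Full ending.* After $w$ arrives, link $\ell(w)$ receives grants only on account of later flows. As above, $w$ is alive.

Let $(G,D)$ be hedged with $w\in G$, so that $w$ is the leader of $G$. Let step $s\in D$ witness the hedge. After that step, $\ell(w)$ receives grants only on account of flows after $s$. It therefore sends less than $\pi_s/2$ units of main flows from then until $t$. Hence $D$ contains an alive flow.

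Each such $D$ consists of the indices whose highest digit differing from $w$ has a given position and a given value. These sets are disjoint from each other and from $\{w\}$. ∎

**Lemma 5.5.** *Conditioned on the earlier rounds, $\mathbb E[X]\ge\mu$.*

*Proof.* Fix a pair $(G,D)$, and let $e(G,D)$ be the probability that it is hedged. Let $\mathcal C$ consist of $D$ and the groups of $\min D$. These sets are disjoint, and $G$ is one of them.

For every $s\le\max D$, each group of $s$ lies within a member of $\mathcal C$. The full run through step $\max D$ is therefore determined by the relative order of the labels *within* each member of $\mathcal C$. So is the event that the pair is hedged.

Under a uniform permutation, these relative orders are independent of the *sets* of labels given to the members of $\mathcal C$. In particular, they are independent of the event $w\in G$, which has probability $|G|/K$. Using (4),

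$$\begin{aligned}\mathbb E[X]&=1+\frac g{g+1}\sum_{(G,D)}\frac{|D|}K\big(1-e(G,D)\big)+\frac1{g+1}\sum_{(G,D)}\frac{|G|}K\,e(G,D)\\&\ge1+\frac g{g+1}\sum_{(G,D)}\frac{|D|}K=\mu.\qquad∎\end{aligned}$$

*Proof of Theorem 5.1.* Let $X_1,\dots,X_q$ be the scores of the rounds. At a quiet time, $N(t)\ge\sum_jX_j$ by Lemma 5.4. At any other time in the hold, $N(t)>qK\ge\sum_jX_j$. By (1) and Lemma 5.5,

$$\mathbb E[F]\ge q\mu H. \tag{5}$$

Averaging over internal randomness extends (5) to randomized algorithms. For each such algorithm, some fixed episode therefore has expected cost at least $q\mu H$. Choose $H$ so large that

$$q\mu H>c\,\big((q+1)H+2T_0(qK+1)\big), \tag{6}$$

and apply Lemma 5.2. ∎

*Proof of the lower bounds in Theorem 1.1.* Take $b=2$, $g=q=1$ and $d=\min\{L-1,\lfloor\log\log P\rfloor-2\}$. If $d<1$, the first claimed bound is below 1 and holds trivially. Otherwise $2^{4K}\le P$, and Theorem 5.1 gives

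$$\rho\ge\frac{d+4}8\ge\frac18\min\{L,\log\log P\}.$$

For the second bound we may assume $L\ge2$. Take $g=q=\lceil3/\delta\rceil\ge4$, $b=g^2$ and $d=L-1$. Then $4qK=4g^{2L-1}\le g^{2L}\le\log P$, and

$$\frac{q\mu}{q+1}\ge L\,\frac{g(g-1)}{(g+1)^2}\ge L\Big(1-\frac3{g+1}\Big)>(1-\delta)L.\qquad∎$$

### 5.4 Regret with Time Slots and Finite Weights

In [1], protocols are chosen once per slot of length $\epsilon$. We count a flow as complete at the end of its last slot.

**Corollary 5.6.** *Let $L\ge2$, $\theta>0$ and $\delta\in(0,1/2)$. There are finite $P$ and $\kappa$, a slot length $\epsilon$, and a constant $\beta>0$ with the following property. Suppose every link offers two protocols with known weights $1$ and $\kappa$. For every randomized online algorithm and all large $T$, some instance with at most $T$ slots, sizes in $[1,P]$ and $B_{\max}/B_{\min}\le1+\theta$ satisfies*

$$\mathbb E[F]\ge(1-\delta)L\cdot\mathrm{OPT}\qquad\text{and}\qquad\mathbb E[F]-\mathrm{OPT}\ge\beta T.$$

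*Proof.* Use the second parameter choice above. Choose $H$ to satisfy (6) with $c=(1-\delta)L>1$, and set $\kappa=\kappa_0$. With $1/\theta$ an integer as before, let $\epsilon=\theta/(1+\theta)$.

All arrivals, capacity changes, and switching times of the nominal offline schedule are multiples of $\epsilon$. So Lemma 5.2 holds in the slotted model. A slotted online algorithm induces a continuous-time online schedule of no greater cost, so (5) holds as well.

Concatenate $\lfloor\epsilon T/T_1\rfloor$ independent episodes. Under full utilization, the total backlog of a link does not depend on the protocol assignment. By Lemma 5.2, every assignment therefore clears each episode before the next begins. Both bounds apply to each episode, conditioned on the past. Summing them and using (6) gives both claims for some fixed sequence of episodes. ∎

**Implications.** Theorem 4.1 of [1] states $O(\log T)$ regret for a common path with i.i.d. weight vectors, provided that

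$$\frac{B_{lt}}{B_{l't}}\le\frac{\hat\eta^{\max}_l}{\hat\eta^{\max}_{l'}}\le\frac{B_{l't}}{B_{lt}}\qquad\text{whenever }B_{l't}\ge B_{lt}.$$

Here $B_{lt}$ is the capacity of link $l$ in slot $t$, and $\hat\eta^{\max}_l$ is the largest expected weight ratio on that link. In our instances the middle term equals 1, so the condition holds. The other parameters of that bound are fixed as $T$ grows.

No algorithm can therefore guarantee sublinear regret under these hypotheses alone. The authors of [1] interpret their condition as giving all flows a common bottleneck. In our instances, different flows are delayed by different links.

## 6 Related Work

**Protocol selection.** The model, the objective and the rule analyzed in Section 3.1 come from [1], which is the closest work. Its focus is learning unknown weights. Our lower bound holds with known weights, so it applies to any learning method.

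**Jobs that need several resources.** Our problem is a concurrent open shop in which each job has the same size on every machine and machine speeds vary. Kulkarni and Li [3] give offline approximation algorithms for flow time in concurrent open shops. Online guarantees are known for weighted completion time [4], [5], but that objective is measured from time zero, so its ratios do not transfer to flow time. Gao et al. [6] study the stability of stochastic fork-join systems. Antoniadis et al. [7] rule out a constant ratio for average flow time when packets are forwarded along a line, a model with precedence between links. We know of no earlier tight bound for the present problem, and no earlier $O(\log\log P)$ guarantee.

**Scheduling with uncertain speeds.** Epstein et al. [8] show that, with release dates, a fixed order of $n$ jobs can lose a factor $\Omega(\log n/\log\log n)$ on one unreliable machine. Combining geometrically varying sizes with adversarial slowdowns follows their approach. Their bound concerns non-adaptive orders, since adaptive SRPT is optimal on one machine. Ours concerns fully adaptive algorithms on several links.

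**Techniques.** Appending a stream of small jobs, and comparing remaining volume by size class, are standard in flow time analysis [9], [10]. Our digit groups, and the trade-off between many groups and repeated hedging, are modeled on the dynamization trade-offs of Bentley and Saxe [11]. The tree of reserves was suggested by priority search trees [12] and by the use of rankings for online hitting of intervals [13]. The ingredients introduced here are the refillable reserves that preserve Lemma 4.2, and the random leaders that keep the number of links logarithmic in the number of main flows.

## 7 Discussion and Conclusion

For a common path with strict priorities and adversarial capacities, the optimal competitive ratio is $\Theta(\min\{L,\log\log P\})$. Per-link SRPT has the best possible ratio when sizes are unrestricted. When sizes are bounded, shared reserves remove the dependence on path length altogether.

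The results are worst-case and asymptotic. We have not optimized constants or run experiments, and our guarantee for Algorithm 1 is below $L$ only when $L$ is large. The upper bounds need strict priority, and the finite-weight lower bound needs a large weight ratio. Two natural questions remain: the leading constant of $\log\log P$, and the best ratio when capacities are drawn independently over time.
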